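# A Short Proof of Risk-Aware Ultimate Boundedness and Positive Invariance for Contractive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Kishida's theorems on ultimate boundedness and robust positive invariance in the sense of the worst-case Conditional Value-at-Risk (CVaR). The setting is a discrete-time linear system whose state matrix has norm less than one, driven by a bounded input and by uncorrelated zero-mean disturbances of known covariance. Conditioning on the tail of the loss turns the CVaR of the squared state into an ordinary mean square. One triangle inequality then gives a finite-time bound, from which both theorems follow with their original radii. The proof starts from the definition of CVaR and needs no reachability assumption. Event-triggered control with constant thresholds is treated as an application.

## I. Introduction

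A system exposed to unbounded noise cannot, in general, be kept in a bounded region with certainty. A designer can instead ask that the state be small on average over the worst outcomes. The Conditional Value-at-Risk (CVaR) [1] expresses this requirement, and the worst-case CVaR [2] imposes it for every distribution in a given family.

Invariant sets are a standard tool of control theory [3]. Chance-constrained versions of invariance and ultimate boundedness appear in [4], and CVaR constraints with two known disturbance moments are studied in [5]. Kishida [6] defined ultimate boundedness and positive invariance through the worst-case CVaR. The main results there, Theorems 4.4 and 4.6, give explicit balls with these properties for linear systems with $\|A\|<1$, bounded inputs, and zero-mean white noise.

The proofs in [6] split a squared norm by two nested weighted inequalities. They distribute the worst-case CVaR over the pieces using its coherence, evaluate the noise piece by a formula from [7], and then tune the weights. Invariance is obtained by a separate induction with different weights.

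Chapman and Kalogerias [8] later studied stability for general coherent risk functionals and Schur matrices. They also pass from mean-square bounds to CVaR bounds by dividing by the risk level $\varepsilon$ [8, Theorem 1]. That step suffices for the ultimate bound without inputs. However, it also inflates the contributions of the initial state and the input, so it does not give the radii in the two main theorems of [6].

This paper proves both theorems from one estimate. For a fixed distribution and a fixed time, we condition on the worst $\varepsilon$-fraction of outcomes. Conditioning preserves almost-sure bounds and increases second moments by at most the factor $1/\varepsilon$. The triangle inequality for the conditioned distribution therefore charges this factor to the noise alone. The weights, the induction, the sub-additivity of CVaR, and the formula from [7] all become unnecessary.

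The ingredients are classical. The tail distribution is the one used by Acerbi and Tasche [9, (3.4)–(3.7)], and we prove the property of it that we need. Minkowski's inequality is known for sublinear expectations in general [10, Proposition 42], and our Lemma 2.2 is a close relative. Separating the noise response from the rest of the state is standard in stochastic predictive control; see [11] for linear risk constraints. The contribution is the shorter route to the results of [6].

Section II proves the one inequality about CVaR that is needed, and Section III deduces the two theorems. Section IV, on which these proofs do not depend, applies them to event-triggered control. Section V concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\operatorname{Tr}$ for the trace, and $s^+=\max\{s,0\}$. Expectation under $\mathbb P$ is $\mathbb E_{\mathbb P}$, and $\mathbf 1_S$ is the indicator of an event $S$. A level $\varepsilon\in(0,1)$ is fixed throughout.

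### B. Conditional Value-at-Risk

**Definition 2.1 (CVaR and worst-case CVaR [1], [2]).** For an integrable loss $L$,

$$
\mathbb P\text{-CVaR}_\varepsilon[L]=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\varepsilon\,\mathbb E_{\mathbb P}\big[(L-\beta)^+\big]\Big\}. \tag{1}
$$

The worst-case CVaR over a family $\mathcal P$ is the supremum of (1) over $\mathbb P\in\mathcal P$.

Shifting $\beta$ shows that $\mathbb P\text{-CVaR}_\varepsilon[L-r^2]\le 0$ is equivalent to $\mathbb P\text{-CVaR}_\varepsilon[L]\le r^2$.

### C. Useful Result

**Lemma 2.2 (Triangle inequality on the tail).** Let $y,z$ be random vectors in $\mathbb R^n$, not necessarily independent. Suppose that $\|y\|\le a$ almost surely for a constant $a$, and that $\mathbb E_{\mathbb P}\|z\|^2<\infty$. Then

$$
\mathbb P\text{-CVaR}_\varepsilon\big[\|y+z\|^2\big]\le\Big(a+\sqrt{\tfrac1\varepsilon\,\mathbb E_{\mathbb P}\|z\|^2}\Big)^2 .
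$$

*Proof.* Put $L=\|y+z\|^2$, and let $q$ be a $(1-\varepsilon)$-quantile of $L$, so that $\mathbb P(L>q)\le\varepsilon\le\mathbb P(L\ge q)$. Choose $\theta\in[0,1]$ such that

$$
\chi=\mathbf 1_{\{L>q\}}+\theta\,\mathbf 1_{\{L=q\}}
$$

has mean $\varepsilon$. Then $d\mathbb Q=(\chi/\varepsilon)\,d\mathbb P$ defines a probability measure with density at most $1/\varepsilon$. Since $(L-q)^+=\chi\,(L-q)$, taking $\beta=q$ in (1) gives

$$
\mathbb P\text{-CVaR}_\varepsilon[L]\le q+\mathbb E_{\mathbb Q}[L-q]=\mathbb E_{\mathbb Q}\|y+z\|^2 .
$$

By the triangle inequality in $L^2(\mathbb Q)$,

$$
\sqrt{\mathbb E_{\mathbb Q}\|y+z\|^2}\le\sqrt{\mathbb E_{\mathbb Q}\|y\|^2}+\sqrt{\mathbb E_{\mathbb Q}\|z\|^2}\le a+\sqrt{\tfrac1\varepsilon\,\mathbb E_{\mathbb P}\|z\|^2}. \qquad\blacksquare
$$

## III. Linear System with Bounded Inputs

### A. System Model

Let the state evolve by

$$
x_{t+1}=Ax_t+Dv_t+Ew_t,\qquad t=0,1,\dots, \tag{2}
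$$

where $x_0$ is deterministic and $A,D,E$ are constant matrices. Fix $d\ge0$ and a covariance matrix $\Sigma_w$. Let $\mathcal P_t$ be the family of all joint distributions of the inputs $v_i$ and disturbances $w_i$, $0\le i<t$, such that

$$
\|v_i\|\le d\ \text{ almost surely},\qquad \mathbb E_{\mathbb P}[w_i]=0,\qquad \mathbb E_{\mathbb P}[w_iw_j^\top]=\delta_{ij}\Sigma_w, \tag{3}
$$

where $\delta_{ij}$ is the Kronecker delta. Every disturbance distribution allowed in [6] is included. The inputs may be deterministic or may depend on the disturbances in any way.

The solution of (2) is $x_t=A^tx_0+y_t+z_t$, where

$$
y_t=\sum_{k=0}^{t-1}A^kDv_{t-1-k},\qquad z_t=\sum_{k=0}^{t-1}A^kEw_{t-1-k}.
$$

We use the abbreviations

$$
\lambda=\|A\|,\qquad g_t=\sum_{k=0}^{t-1}\lambda^k,\qquad P_t=\sum_{k=0}^{t-1}A^kE\Sigma_wE^\top(A^\top)^k,
$$

with $\lambda^0=1$. If $\lambda<1$, then $P_t$ increases to the unique solution $P$ of

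$$
APA^\top-P+E\Sigma_wE^\top=0. \tag{4}
$$

For $r>0$, let $\mathcal D_r=\{x:\|x\|^2-r^2\le0\}$.

### B. Practical Stability and Ultimate Boundedness

Both theorems rest on the following estimate.

**Lemma 3.1 (Finite-time bound).** For the system (2)–(3) and every $t\ge0$,

$$
\sup_{\mathbb P\in\mathcal P_t}\mathbb P\text{-CVaR}_\varepsilon\big[\|x_t\|^2\big]\le\rho_t^2,
\qquad
\rho_t:=\lambda^t\|x_0\|+g_t\|D\|d+\sqrt{\tfrac1\varepsilon\operatorname{Tr}(P_t)}. \tag{5}
$$

*Proof.* Fix $\mathbb P\in\mathcal P_t$. By (3), $\|y_t\|\le g_t\|D\|d$ almost surely and $\mathbb E_{\mathbb P}[z_tz_t^\top]=P_t$. Apply Lemma 2.2 with $y=A^tx_0+y_t$ and $z=z_t$. $\blacksquare$

**Remark 3.2.** If $\lambda<1$, then

$$
\rho_t^2\le3\lambda^{2t}\|x_0\|^2+\frac{3\|D\|^2}{(1-\lambda)^2}\,d^2+\frac3\varepsilon\operatorname{Tr}(P).
$$

For a deterministic input one may take $d=\max_{\tau<t}\|v_\tau\|$. This gives the practical stability statements [6, Lemmas 3.2 and 4.2].

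**Definition 3.3 (Ultimate bound [6]).** The ball $\mathcal D_r$ is a *worst-case CVaR ultimate bound* for (2) if, for each $x_0$, the inequality

$$
\sup_{\mathbb P\in\mathcal P_t}\mathbb P\text{-CVaR}_\varepsilon\big[\|x_t\|^2-r^2\big]\le0 \tag{6}
$$

holds for all sufficiently large $t$.

By Lemma 3.1, (6) holds whenever $\rho_t\le r$.

**Theorem 3.4 (An ultimate bound; [6, Theorem 4.4]).** For the system (2)–(3), suppose that $\|A\|<1$ and

$$
r>\frac{\|D\|d}{1-\|A\|}+\sqrt{\tfrac1\varepsilon\operatorname{Tr}(P)}. \tag{7}
$$

Then $\mathcal D_r$ is a worst-case CVaR ultimate bound.

*Proof.* As $t\to\infty$, $\rho_t$ converges to the right-hand side of (7). Hence $\rho_t\le r$ for all large $t$. $\blacksquare$

### C. Positive Invariance

**Definition 3.5 (Robust positively invariant set [6]).** The ball $\mathcal D_r$ is a *worst-case CVaR robust positively invariant set* for (2) if (6) holds for all $x_0\in\mathcal D_r$ and all $t\ge1$.

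In [6] the starting time is arbitrary, and the supremum runs over the distributions of the subsequent disturbances. Since (2) and (3) are time-invariant, starting at time zero loses nothing.

**Theorem 3.6 (A robust positively invariant set; [6, Theorem 4.6]).** For the system (2)–(3), suppose that $\|A\|<1$ and

$$
r\ge\frac{1}{1-\|A\|}\Big(\|D\|d+\sqrt{\tfrac1\varepsilon\operatorname{Tr}(\Sigma_wE^\top E)}\Big). \tag{8}
$$

Then $\mathcal D_r$ is a worst-case CVaR robust positively invariant set.

*Proof.* Since $\|A^k\|\le\lambda^k$,

$$
\operatorname{Tr}(P_t)\le\sum_{k=0}^{t-1}\lambda^{2k}\operatorname{Tr}(\Sigma_wE^\top E)\le g_t^2\operatorname{Tr}(\Sigma_wE^\top E).
$$

If $\|x_0\|\le r$, then (5) and (8) give

$$
\rho_t\le\lambda^tr+g_t\Big(\|D\|d+\sqrt{\tfrac1\varepsilon\operatorname{Tr}(\Sigma_wE^\top E)}\Big)\le\lambda^tr+g_t(1-\lambda)r=r. \qquad\blacksquare
$$

**Remark 3.7.** Squaring (7) and (8) gives exactly the conditions of [6]. The further assumptions made there, that $(A,E)$ is reachable and $\Sigma_w$ is positive definite, were not used. Setting $d=0$ gives the theorems for systems without inputs [6, Theorems 3.5 and 3.7].

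## IV. Event-Triggered Control

### A. System Model

Following [6], consider

$$
x_{t+1}=Ax_t+Bu_t+Ew_t,
$$

with disturbances as in (3) and a gain $K$ for which $A_K=A+BK$ satisfies $\|A_K\|<1$. Let $(D,M)$ be $(BK,I)$ if the trigger monitors the state error, and $(B,K)$ if it monitors the input error. For a constant threshold $\sigma\ge0$, the update times are

$$
t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\|M(x_{t_k}-x_t)\|>\sigma\}. \tag{9}
$$

For $t_k\le t<t_{k+1}$, apply $u_t=Kx_{t_k}$ and put $v_t=M(x_{t_k}-x_t)$. Then

$$
x_{t+1}=A_Kx_t+Dv_t+Ew_t,\qquad\|v_t\|\le\sigma. \tag{10}
$$

This is (2)–(3) with $A_K$ in place of $A$ and $d=\sigma$.

### B. Ultimate Boundedness

The threshold conditions in [6, Corollaries 5.1 and 5.2] permit equality, whereas (7) is strict. Grouping the initial state with the noise covers this boundary case.

**Lemma 4.1 (Boundary case).** For the system (2)–(3) with $\lambda=\|A\|<1$, suppose that

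$$
a=\frac{\|D\|d}{1-\lambda}>0,\qquad b=\sqrt{\tfrac1\varepsilon\operatorname{Tr}(P)}>0.
$$

Then $\mathcal D_{a+b}$ is a worst-case CVaR ultimate bound.

*Proof.* Fix $\mathbb P\in\mathcal P_t$. We have $\|y_t\|\le(1-\lambda^t)a$ almost surely. Since $z_t$ has mean zero,

$$
\mathbb E_{\mathbb P}\|A^tx_0+z_t\|^2=\|A^tx_0\|^2+\operatorname{Tr}(P_t)\le\lambda^{2t}\|x_0\|^2+\varepsilon b^2.
$$

By Lemma 2.2, $\mathbb P\text{-CVaR}_\varepsilon[\|x_t\|^2]$ is at most the square of

$$
(1-\lambda^t)a+\sqrt{b^2+\frac{\lambda^{2t}\|x_0\|^2}{\varepsilon}}
\;\le\; a+b-\lambda^t\Big(a-\frac{\lambda^t\|x_0\|^2}{2\varepsilon b}\Big).
$$

The right-hand side does not depend on $\mathbb P$ and is at most $a+b$ for all large $t$. $\blacksquare$

**Corollary 4.2.** Let $\|A_K\|<1$ and $E\Sigma_wE^\top\ne0$, and let $P$ solve (4) with $A_K$ in place of $A$. If $r^2>\operatorname{Tr}(P)/\varepsilon$ and

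$$
\|D\|\sigma\le(1-\|A_K\|)\Big(r-\sqrt{\tfrac1\varepsilon\operatorname{Tr}(P)}\Big), \tag{11}
$$

then $\mathcal D_r$ is a worst-case CVaR ultimate bound under the trigger (9).

*Proof.* If (11) is strict, apply Theorem 3.4 to (10). Otherwise $\|D\|\sigma>0$ and $\operatorname{Tr}(P)>0$, so Lemma 4.1 applies with $a+b=r$. $\blacksquare$

### C. Positive Invariance

**Corollary 4.3.** If $\|A_K\|<1$ and

$$
\|D\|\sigma\le(1-\|A_K\|)\,r-\sqrt{\tfrac1\varepsilon\operatorname{Tr}(\Sigma_wE^\top E)},
$$

then $\mathcal D_r$ is a worst-case CVaR robust positively invariant set under the trigger (9).

*Proof.* The hypothesis is condition (8) for the system (10). $\blacksquare$

**Remark 4.4.** The assumptions of [6] imply $E\Sigma_wE^\top\neq0$, so these corollaries contain [6, Corollaries 5.1–5.3]. The trigger in [6, Corollary 5.4] is printed with the threshold $\sigma_4\|x_t\|$, although that section announces constant thresholds. Corollary 4.3 proves the version with the constant threshold $\sigma_4$. No claim is made for the state-dependent one.

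## V. Conclusion

This paper derived the worst-case CVaR ultimate bound and robust positively invariant ball of [6] from one finite-time estimate, for linear systems with $\|A\|<1$, bounded inputs, and uncorrelated zero-mean disturbances of known covariance. The estimate is the triangle inequality under the tail distribution of the loss. Its limit gives ultimate boundedness, and a geometric sum gives invariance.
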